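\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Incomplete Tensor Decompositions and Curves]
{Uniqueness of Incomplete Tensor Decompositions and Curves through the Coordinate Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The third moments of a diagonal Gaussian mixture in dimension $d$ reveal those entries
of a tensor $p_1^{\otimes 3}+\cdots+p_r^{\otimes 3}$ whose labels are distinct.
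Guo, Nie and Yang recover generic vectors $p_i$ from these entries when $r\le d/2-1$.
We ask what can go wrong beyond this bound for a given tensor,
assuming only that no minor of $[p_1\,\cdots\,p_r]$ vanishes.
Under this assumption, $d/2-1$ is the exact threshold for uniqueness.
Our main theorem says that, up to $r=3d/5-1$, a second decomposition can exist only if
there is an irreducible curve whose degree, plus half the number of the $p_i$ and
coordinate points that it misses, is at most $2r$.
Curves of every genus attain this bound.
For $r,d\ge2$, we also show that the first and third moments determine all diagonal
Gaussian mixtures with such means if and only if $d\ge 2r+1$.
\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\mathbb{R}^d$ follow a mixture of $r$ Gaussians with weights $\omega_i>0$,
means $\mu_i$ and diagonal covariance matrices with entries $\sigma_{ij}^2$.
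Write $M_1=\mathbb{E}[y]$, $M_3=\mathbb{E}[y^{\otimes 3}]$ and
$p_i=\sqrt[3]{\omega_i}\,\mu_i$. The tensor $M_3$ differs from
$\cF=\sum_i p_i^{\otimes 3}$ only at entries with a repeated label:
\begin{equation}\label{eq:M3}
(M_3-\cF)_{jjl}=\sum_{i}\omega_i\sigma_{ij}^2(\mu_i)_l\quad(l\ne j),\qquad
(M_3-\cF)_{jjj}=3\sum_{i}\omega_i\sigma_{ij}^2(\mu_i)_j .
\end{equation}
So, if $\Omega$ is the set of triples of distinct labels,
learning the mixture starts with the \emph{incomplete tensor decomposition}
\begin{equation}\label{eq:dec}
\cF_\Omega=\big(p_1^{\otimes 3}+\cdots+p_r^{\otimes 3}\big)_\Omega .
\end{equation}
We allow complex vectors, and call \eqref{eq:dec} \emph{unique} if every expression
of $\cF_\Omega$ by at most $r$ nonzero cubes uses the same cubes, up to order.

Guo, Nie and Yang \cite{GNY} compute \eqref{eq:dec} for generic $p_i$ when
$r\le\frac d2-1$. Their bound comes from the shape of a linear system,
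and it looks like a feature of the algorithm. Does something happen to the
decomposition itself at this rank? If so, to which tensors does it happen?

We answer these questions when $P=[p_1\,\cdots\,p_r]$ is \emph{superregular},
i.e., all its square submatrices are nonsingular. Equivalently, the set
$\Gamma\subset\PP^{d-1}$ formed by the $r$ points $[p_i]$ and the $d$ coordinate points
is in linearly general position. This is the natural version of full Kruskal rank
for a problem with distinguished axes.
Nothing is assumed about a competing decomposition.

\medskip\noindent
{\bf Related Work}\,
For spherical Gaussians, Hsu and Kakade \cite{HK} recover every mixture with linearly
independent means from three moments. For generic diagonal Gaussians, the method of
\cite{GNY} is extended to higher moments in \cite{GNY2}. Alexandr, Kileel and
Sturmfels \cite{AKS} study the varieties of incomplete tensors and their dimensions.

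Uniqueness for a given complete tensor is usually certified by Kruskal's theorem
\cite{Kr}, which is sharp \cite{De}, or by its generalization \cite{LP}.
See \cite{AMR,TMM} for identifiability of mixtures of product distributions.
The idea that a second decomposition should be explained by a curve appears in
\cite{BC,COV}. The closest result is due to Angelini, Chiantini and Vannieuwenhoven
\cite{ACV}: for complete quartics, at the first rank beyond Kruskal's range,
a second decomposition forces a rational normal curve.

Their tool is Castelnuovo's lemma on points that impose the minimum number of conditions
on quadrics. It has extensions to a small excess over the minimum \cite{Ha,Pe}.
Excess one was recently treated for MDS codes by Couvreur, Tanisali and Z\'emor
\cite{CTZ} and by Li and Yuan \cite{LY}. In our problem the excess grows linearly
with $d$, and the competing vectors may be in special position,
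so we construct the curve in a different way.

\medskip\noindent
{\bf Contributions}\,
For superregular $P$, the decomposition is unique when $r\le\frac d2-1$,
and it fails to be unique for all Cauchy matrices with larger $r$
(Theorem~\ref{thm:threshold}). The main result, Theorem~\ref{thm:main}, goes a linear
number of ranks further. If $r\le\frac{3d}{5}-1$ and \eqref{eq:dec} is not unique,
then some irreducible nondegenerate curve $C\subset\PP^{d-1}$ satisfies
\begin{equation}\label{eq:main}
\boxed{\ \deg C+\tfrac12\,|\Gamma\setminus C|\ \le\ 2r .\ }
\end{equation}
Since $\deg C\ge d-1$, the bound of \cite{GNY} marks the last rank at which there is
no room for such a curve. Conversely, in this range every smooth curve of genus at most
$2r-d+1$ produces a failure of uniqueness with equality in \eqref{eq:main}
(Theorem~\ref{thm:examples}). For Gaussian mixtures we find the exact dimension,
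$d=2r+1$, from which $M_1$ and $M_3$ always suffice.

Section~\ref{sc:pre} collects standard facts. Section~\ref{sc:nonunique} finds the
threshold and the examples. Section~\ref{sc:curve} proves \eqref{eq:main},
and Section~\ref{sc:gmm} returns to Gaussian mixtures.
Open questions are in Section~\ref{sc:con}.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
Coordinates are labelled $0,1,\ldots,n$, and we put
\[
n:=d-1,\qquad [n]:=\{1,\ldots,n\},\qquad g:=2r-d+1 .
\]
Row vectors are multiplied entrywise, and $\tr$ is the sum of the entries.
Angle brackets denote linear spans. Let $L=\langle x_0,\ldots,x_n\rangle$ be the space
of linear forms, and $L_R=\langle x_i:i\in R\rangle$.
A product of two spaces is the span of the products of their elements.
For a closed set $Y\subset\PP^n$, let
\[
\lambda(Y):=\dim L|_Y,\qquad h(Y):=\dim L^2|_Y .
\]
The set $Y$ is \emph{nondegenerate} if $\lambda(Y)=d$.
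A quadric is \emph{squarefree} if it has no terms $x_i^2$.

We use three known results.
\begin{itemize}
\item A general hyperplane section of an irreducible nondegenerate variety of positive
dimension spans the hyperplane. For a curve, it consists of $\deg$ many points in
linearly general position \cite[Ch.~III]{ACGH}.
\item Let $V,V'\subset\CC^N$ be subspaces, neither contained in a coordinate hyperplane.
If any $\dim V$ coordinates are independent on $V$, then
$\dim VV'\ge\min\{N,\dim V+\dim V'-1\}$ \cite[Theorem~7]{MZ}.
\item A matroid on $E$ has three disjoint bases if
$3(\rk E-\rk(E\setminus J))\le|J|$ for all $J\subset E$ (Edmonds \cite{Ed}).
\end{itemize}
The first two give the following forms of Castelnuovo's estimate.

\begin{lemma}\label{lem:cast}
\textup{(i)} If $Y$ is a union of $c$ irreducible varieties of positive dimension,
then $h(Y)\ge2\lambda(Y)-c$. If $Y$ is irreducible and $\dim Y\ge2$,
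then $h(Y)\ge3\lambda(Y)-3$.

\textup{(ii)} Let $C$ be an irreducible nondegenerate curve of degree $\delta$,
and let $U_1,U_2\subset L$ have dimension at least two.
If $U_1$ has no base point on $C$ and maps $C$ birationally onto its image, then
\[
\dim (U_1U_2)|_C\ \ge\ \dim U_2+\min\{\delta,\ \dim U_1+\dim U_2-3\}.
\]
\end{lemma}
\begin{proof}
(i) For general $u\in L$, the space $uL|_Y$ has dimension $\lambda(Y)$ and vanishes on
$Y'=Y\cap\{u=0\}$. So $h(Y)\ge\lambda(Y)+h(Y')$, while
$h(Y')\ge\lambda(Y')\ge\lambda(Y)-c$.
In the second case $Y'$ is irreducible, and we apply the first case to it.

(ii) A general $u\in U_1$ has $\delta$ distinct zeros on $C$, none a base point of $U_2$.
Only multiples of $u$ vanish at all of them.
By the first two results above, the restriction of $U_1U_2$ to these points has
dimension at least the stated minimum. Its kernel contains $uU_2$.
\end{proof}

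\section{Incomplete Tensor Decompositions That Are Not Unique}\label{sc:nonunique}

A \emph{short relation} is a $d\times N$ matrix $Z=[P\ Q]$ with the following properties.
The block $P$ is superregular with $r\ge1$ columns, $N\le2r$,
no column of $Q$ is a multiple of a column of $P$, and the rows $z_0,\ldots,z_n$ satisfy
\begin{equation}\label{eq:rel}
\tr(z_iz_jz_k)=0\qquad\text{for all }(i,j,k)\in\Omega .
\end{equation}

Suppose $P$ is superregular and \eqref{eq:dec} is not unique.
Subtract the two decompositions, collect proportional cubes, and absorb the coefficients
into the vectors. Each $p_i$ that disappears uses up at least one competing cube.
They cannot all disappear, because the decompositions differ.
So we get a short relation whose first block consists of nonzero multiples of some of
the $p_i$. We call this step \emph{cancellation}.

\begin{lemma}\label{lem:rank}
Let $Z$ be a short relation with $d\ge r+3$. For each $l$, the $d-1$ vectors
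$z_lz_j$, $j\ne l$, are linearly independent.
In particular, any $d-1$ rows of $Z$ are independent and $d-1\le N\le 2r$.
\end{lemma}
\begin{proof}
Suppose $z_l\sum_{j\in J}c_jz_j=0$, where $J\neq\emptyset$, $l\notin J$ and all
$c_j\ne0$. Superregularity gives $|J|\ge r+1$.
Multiplying by $z_i$ and using \eqref{eq:rel}, we get $\tr(z_lz_i^2)=0$ for $i\in J$.
Let $P_J,Q_J$ consist of the rows in $J$, and let $\Lambda_l,\Lambda_l'$ be the diagonal
matrices formed from row $l$ of $P,Q$. Then
\begin{equation}\label{eq:slice}
P_J\Lambda_lP_J^T+Q_J\Lambda_l'Q_J^T=0 .
\end{equation}
The first term has rank $r$. Hence $Q$ has $r$ columns and $Q_J=P_JG$ with $G$ invertible.
So any $r+1$ of the rows $z_j$, $j\in J$, satisfy a linear relation with nonzero
coefficients. Shrink $J$ to size $r+1$. The same argument now gives \eqref{eq:slice},
that is, $\Lambda_l=-G\Lambda_l'G^T$, for every $l\notin J$.

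Take distinct $l,m\notin J$. We have
$\Lambda_l\Lambda_m^{-1}=G\Lambda_l'(\Lambda_m')^{-1}G^{-1}$,
and the left side has distinct diagonal entries.
So $G$ is diagonal after reordering the columns of $Q$.
The equations $\tr(z_jz_lz_m)=0$, $j\in J$, then give $G^3=-\mathrm{Id}$.
Thus $\Lambda_l'=-G^{-2}\Lambda_l=G\Lambda_l$ for all $l\notin J$.
This means $Q=PG$, which is excluded.
\end{proof}

A \emph{Cauchy matrix} has entries $c_jc_i'/(t_i-\alpha_j)$,
where the numbers $t_i,\alpha_j$ are all distinct and $c_jc_i'\ne0$. It is superregular.

\begin{theorem}\label{thm:threshold}
Let $d\ge3$. If $r\le\frac d2-1$, then \eqref{eq:dec} is unique for every superregular $P$.
If $r>\frac d2-1$ and $P$ is a Cauchy matrix,
then $\cF_\Omega$ has infinitely many decompositions with $r$ terms.
\end{theorem}
\begin{proof}
The first claim follows from cancellation and Lemma~\ref{lem:rank}.
(It can also be obtained by applying Kruskal's theorem to $r\times r\times2$ blocks
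of known entries.) For the second, let $v(t)=(c_j/(t-\alpha_j))_j$.
Each entry of $(v(t)^{\otimes3})_\Omega$ is a polynomial of degree $d-3$ divided by
$\prod_j(t-\alpha_j)$. So the map
$(c_i',t_i)_{i}\mapsto\sum_i\big((c_i'v(t_i))^{\otimes3}\big)_\Omega$
goes from an open subset of $\CC^{2r}$ to a space of dimension at most $d-2<2r$.
All its nonempty fibers have positive dimension.
\end{proof}

The function $1/(t-\alpha)$ is the Szeg\H{o} kernel \cite{Fay} of the projective line.
The kernels of other curves give further examples.

\begin{theorem}\label{thm:examples}
Let $\frac{d-1}{2}\le r\le\frac{3d}5-1$, and let $C$ be any smooth projective curve of
genus $\gamma\le g$. There are an embedding $C\subset\PP^n$ of degree $d-1+\gamma$
through the coordinate points and a superregular $P$ such that \eqref{eq:dec} is not
unique and $|\Gamma\setminus C|=2(g-\gamma)$. Thus equality holds in \eqref{eq:main}.
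\end{theorem}
\begin{proof}
Choose distinct points $\alpha_0,\ldots,\alpha_n\in C$, with sum $D$,
and a line bundle $M$ of degree $\gamma-1$ without sections.
By Riemann--Roch, $M$ has a rational section $x_j$ with a simple pole at $\alpha_j$ and
no other pole. These form a basis of $H^0(M(D))$.
Since $d-1+\gamma\ge2\gamma+1$, they embed $C$,
and $\alpha_j$ goes to the $j$th coordinate point.

The bundle $M^3K_C^{-1}(D)$ also has degree $d-1+\gamma$, and its linear system has
dimension $d-1\ge r$. So it has a reduced divisor $E$, disjoint from $D$,
whose first $r$ points are general on $C$.
Let $\eta$ be a rational section of $K_CM^{-3}$ with divisor $D-E$.
For $(i,j,k)\in\Omega$, the differential $x_ix_jx_k\eta$ has poles only on $E$,
and they are simple. By the residue theorem, the points $t\in E$ have nonzero
representatives $v_t\in\CC^d$ with $\sum_t(v_t^{\otimes3})_\Omega=0$.
The first $r$ of them form a superregular matrix.

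Group the first $2(g-\gamma)\le r$ vectors into pairs $v,v'$.
If $t_1,t_2,t_3$ are distinct and $t_1t_2t_3=1$, then $v^{\otimes3}+v'^{\otimes3}$ is a
combination of the three cubes $(v+t_kv')^{\otimes3}$.
The coefficients are nonzero, since cubes of four distinct points of a line are
independent. Make this substitution for each pair, with $t_1,t_2$ general.
The relation now has $2r$ terms.
Let $P$ consist of the terms belonging to $t_1,t_2$ and the unpaired vectors among the
first $r$. Superregularity is an open condition, so $P$ is superregular.
The other $r$ terms give a second decomposition.
\end{proof}

Secant lines occur in a similar role in the classification of \cite{LY}.

\section{Constructing the Curve}\label{sc:curve}

Until Theorem~\ref{thm:main}, we fix a short relation $Z$ with $r\le\frac{3d}5-1$.
Then $d\ge r+3$, so $g\ge0$ by Lemma~\ref{lem:rank}, and
\begin{equation}\label{eq:range}
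d\ge5g+5,\qquad r\ge3g+2 .
\end{equation}
Let $X\subset\PP^n$ be the common zero set of the squarefree quadrics that vanish on the
columns of $Z$. It contains $\Gamma$. Let $R$ be a nonempty set of labels.
The products $z_iz_j$, for distinct $i,j\in R$, are orthogonal to the $d-|R|$ independent
rows outside $R$. So they span at most $|R|+g-1$ dimensions. Adding the squares, we get
\begin{equation}\label{eq:few}
\dim L_R^2|_X\le2|R|+g-1,\qquad\text{in particular}\qquad h(X)\le d+2r .
\end{equation}

The main difficulty is to show that $X$ is not finite.
We treat the ratios $z_i/z_0$ as if they were functions on a curve, with a pole at the
$i$th coordinate point. We first arrange that enough of them can be multiplied,
and then compute their Laurent expansions.

\subsection{Multiplying functions with disjoint poles}

Rescale the rows so that $\tr(z_0z_i^2)\in\{0,1\}$ for $i\in[n]$,
and let $I_0$ be the set of $i$ with value $1$.
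Let $\cA$ be the algebra of functions on the columns where $z_0\ne0$.
For $u\in\cA$ and $i,l\in[n]$, put
\[
f_i=z_i/z_0\in\cA,\qquad \tau(u)=\tr(z_0^3u),\qquad
\pi_i(u)=\tau(f_iu),\qquad c_{li}=\tr(z_l^2z_i).
\]
The last trace is over all $N$ columns.
By Lemma~\ref{lem:rank}, the $f_i$ are independent, and hence so are the $\pi_i$.
We have $\pi_i(f_k)=1$ if $i=k\in I_0$, and $\pi_i(f_k)=0$ otherwise.
Write $F_R=\langle f_i:i\in R\rangle$ and $F=F_{[n]}$.

Let $\supp u=\{i:\pi_i(u)\ne0\}$. Two elements are \emph{disjoint} if their supports are.
For a subspace $B$, let $I(B)$ be the union of the supports of its elements. Define
\[
\beta_i(a,b)=\tau(f_iab)-\sum_{l\ne i}c_{li}\pi_l(a)\pi_l(b).
\]
A pair of subspaces $(A,B)$ is \emph{admissible} if
$F\subset A\subset\bigcap_{i\notin I_0}\ker\pi_i$, $B\subset F_{I_0}$, and
\begin{equation}\label{eq:adm}
\pi_i(a)=\pi_i(b)=0\ \Longrightarrow\ \beta_i(a,b)=0
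\qquad(i\in[n],\ a\in A,\ b\in B).
\end{equation}
For such a pair, let $i\in I(B)$ and $a\in A\cap\ker\pi_i$.
There is a unique number $\nu_i(a)$ with
\begin{equation}\label{eq:nu}
\beta_i(a,b)=\nu_i(a)\pi_i(b)\qquad\text{for all }b\in B .
\end{equation}
One may think of $\pi_i(a)$ as the polar coefficient of $a$ at the $i$th coordinate point,
and of $\nu_i(a)$ as its value there.

If $a\in A$ and $b\in B$ are disjoint, then $\pi_i(ab)=\beta_i(a,b)$,
so $\supp(ab)\subset\supp a\cup\supp b$. If $a$ is disjoint from both $b,b'\in B$,
then \eqref{eq:nu} gives $\pi_l(ab)\pi_l(b')=\pi_l(ab')\pi_l(b)$ for all $l$, and hence
\begin{equation}\label{eq:sym}
\beta_i(ab,b')=\beta_i(ab',b).
\end{equation}

Let $B_0$ consist of the elements $b=\sum_{l\in I_0}b_lf_l$ such that $\sum_l b_lz_l$
vanishes wherever $z_0$ does, and $\tau(f_i^2b)=0$ for $i\notin I_0$.
For $b\in B_0$ we have $\tau(f_if_kb)=\tr(z_iz_k\sum_lb_lz_l)$.
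So \eqref{eq:rel} gives $\beta_i(f_k,b)=c_{ik}b_i$ for $k\ne i$,
while $\beta_i(f_i,b)=\sum_lc_{il}b_l$. Thus $(F,B_0)$ is admissible.
The same formulas show that, for admissible $(A,B)$ with $B\subset B_0$ and $i\in I(B)$,
\begin{equation}\label{eq:nu2}
\nu_i(f_k)=c_{ik}\quad(k\ne i),\qquad
\beta_i(a,b)=\pi_i(a)\nu_i(b)\quad(a\in A,\ b\in B\cap\ker\pi_i).
\end{equation}

The next proof adapts Dyson's transform from additive number theory,
in the linear form of Hou, Leung and Xiang \cite{HLX}.

\begin{lemma}\label{lem:pair}
There is an admissible pair $(A,B)$ with $B\subset B_0$ such that, for $I=I(B)$,
the following hold.
\begin{itemize}
\item[(i)] If $a\in A$ and $b\in B$ are disjoint, then $ab\in A$.
\item[(ii)] There are $j\in I$ and disjoint sets $T_0,T_1,T_2\subset I\setminus\{j\}$,
each of size at most $g$, such that for $m\in I\setminus T_\kappa$ some
$b_m^\kappa\in B$ has $\pi_m(b_m^\kappa)=1$ and support in $T_\kappa\cup\{m\}$.
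\end{itemize}
\end{lemma}
\begin{proof}
Start with $(F,B_0)$. We use two moves. Each keeps the pair admissible, lowers $\dim B$,
and decreases neither of
\[
\Pi_1=5\dim A+3\dim B-2|I(B)|,\qquad \Pi_2=\dim A+\dim B-|I(B)| .
\]

\emph{Move 1.} If a proper subspace $B'\subset B$ satisfies
$3\dim(B/B')\le2|I(B)\setminus I(B')|$, replace $B$ by $B'$.

\emph{Move 2.} Suppose Move 1 is unavailable and (i) fails.
Splitting off multiples of the $f_i$, we see that (i) fails for some $a=e$ with
$\epsilon:=|\supp e\cap I(B)|\le1$. Put
\[
B_1=\{b\in B: b\text{ is disjoint from }e\},\quad
B_2=\{b\in B_1:eb\in A\},\quad A'=A+eB_1 .
\]
Then $\dim B/B_1=\epsilon$ and $w:=\dim A'/A=\dim B_1/B_2\ge1$.
Let $J=I(B_1)\setminus I(B_2)$.
For $a'=a+eb$ with $a\in A$, $b\in B_1$, and for $b'\in B_2$, equation \eqref{eq:sym} gives
\begin{equation}\label{eq:move}
\beta_i(a',b')=\beta_i(a,b')+\beta_i(eb',b).
\end{equation}
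We check \eqref{eq:adm} for $(A',B_2)$ at each label $i$.

Suppose $i\notin I(B_1)$. On $A\times B_1$ we have $\beta_i(a,b)=\pi_i(a)\chi(b)$ for a
functional $\chi$. In particular $\pi_i(eb)=\pi_i(e)\chi(b)$.
So \eqref{eq:move} equals $\pi_i(a')\chi(b')$, and \eqref{eq:adm} holds.
We also see that $\pi_i(A')=0$ when $i\notin I_0$.

Suppose $i\in I(B_1)$, so $\pi_i(e)=0$. Let $\pi_i(a')=\pi_i(b')=0$.
If moreover $\pi_i(b)=0$, then $\pi_i$ kills $eb$, $a$ and $eb'$,
so \eqref{eq:move} vanishes.
When $i\in I(B_2)$, we can always achieve $\pi_i(b)=0$ by changing $b$ by an element of
$B_2$. When $i\in J$, we can achieve it on a subspace of codimension at most one in
$A'\cap\ker\pi_i$, so one linear condition on $b'$ restores \eqref{eq:adm}.

Hence $(A',B_3)$ is admissible for some $B_3\subset B_2$ of codimension at most $|J|$.
Move 2 passes to this pair. It raises $\dim A$ by $w$, lowers $\dim B$ by at most
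$\epsilon+w+|J|$, and lowers $|I(B)|$ by at least $\epsilon+|J|$.
So $\Pi_2$ does not decrease. Move 1 does not apply to $B_2$, so
$2(\epsilon+|J|)<3(\epsilon+w)$, and thus $|J|\le\lfloor3w/2\rfloor$.
The change in $\Pi_1$ is at least $2w-\epsilon-|J|\ge0$.

The process stops at a pair satisfying (i).
Let $k_0$ be the number of zero entries of $z_0$, and $k_1=n-|I_0|$.
Initially $\dim B\ge n-k_0-2k_1$ and $|I(B)|\le n-k_1$. So at all times
\[
\Pi_1\ge6n-3k_0-4k_1,\qquad \Pi_2\ge n-k_0-k_1 .
\]
Admissibility and $N\le n+g$ give $\dim A\le n+g-k_0-k_1$. Therefore
$3\dim B-2|I|\ge n-5g>0$ and $|I|-\dim B\le g$. In particular $I\ne\emptyset$.

Consider the matroid on $I$ given by the images of the $f_i$ in $F_I/B$.
Its rank is at most $g$. For nonempty $J\subset I$, let $B'=B\cap F_{I\setminus J}$.
Since Move 1 is unavailable,
\[
\rk I-\rk(I\setminus J)=|J|-\dim(B/B')\le(|J|-1)/3 .
\]
Fix any $j\in I$, and apply this to the sets $J\ni j$.
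By Edmonds' theorem, $I\setminus\{j\}$ contains three disjoint bases $T_0,T_1,T_2$
of the whole matroid. This is (ii).
\end{proof}

\subsection{Laurent expansions}

Fix the data of Lemma~\ref{lem:pair}, and put
\[
f=b_j^0,\qquad S=\supp f,\qquad \KK=\CC((s)).
\]
Then $|S|\le g+1$, and $S,T_1,T_2$ are disjoint.
Adjoin to $\cA$ a new identity element $\one$, and let $A^+=\CC\one\oplus A$,
with $\pi_i(\one)=0$ and $\nu_i(\one)=1$.
The formulas \eqref{eq:adm}--\eqref{eq:nu2} and Lemma~\ref{lem:pair}(i)
remain valid for $a\in A^+$.

\begin{lemma}\label{lem:arc}
For each $m\in S$ there is a linear map $\vartheta_m:A^+\to\KK$ such that
\[
\vartheta_m(\one)=1,\qquad\vartheta_m(f)=s^{-1},\qquad
\vartheta_m(a)\in\frac{\pi_m(a)}{\pi_m(f)}\,s^{-1}+\CC[[s]],
\]
and $\vartheta_m(ab)=\vartheta_m(a)\vartheta_m(b)$ whenever $b$ is one of
$f,b_l^1,b_l^2$ \textup{(}$l\in S$\textup{)} and $a\in A^+$ is disjoint from $b$.
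\end{lemma}
\begin{proof}
We construct $\theta=s\vartheta_m$. The supports of the three elements of the list
$\mathcal{B}=(f,b_m^1,b_m^2)$ meet pairwise in $\{m\}$.
Choose a basis $\mathcal{E}$ of $A^+\cap\ker\pi_m$ consisting of $\one$, the $f_l$ with
$l\in I\setminus\{m\}$, and elements whose supports miss $I$.
For each $e\in\mathcal{E}$ choose $b_e\in\mathcal{B}$ disjoint from $e$. The equations
\[
\theta(f)=1,\qquad\theta(e)=s\,\theta(eb_e)/\theta(b_e)\quad(e\in\mathcal{E})
\]
determine a linear map $\theta:A^+\to\CC[[s]]$ one power of $s$ at a time,
starting from $\theta\equiv\pi_m/\pi_m(f)$ modulo $s$.
We have $\theta(\one)=s$, and $\theta(b)$ is a unit for $b\in\mathcal{B}$.

For disjoint $a\in A^+$ and $b\in B$, let $\Delta(a,b)=s\theta(ab)-\theta(a)\theta(b)$.
Then $\Delta(\one,b)=0$ and $\Delta(e,b_e)=0$. Whenever its four terms are defined, we have
\begin{equation}\label{eq:cocycle}
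\theta(b')\Delta(a,b)+s\Delta(ab,b')=\theta(b)\Delta(a,b')+s\Delta(ab',b),
\end{equation}
because both sides equal $s^2\theta(abb')-\theta(a)\theta(b)\theta(b')$.

Suppose $s^v$ divides all $\Delta(a,b)$ with $b\in\mathcal{B}$.
Let $e\in\mathcal{E}$ be disjoint from $b\in\mathcal{B}$, with $b\ne b_e$.
For $a=e-\nu_m(e)\one$ and $b'=b_e$, the supports of $ab$ and $ab'$ miss $m$,
so \eqref{eq:cocycle} applies. It shows that $s^{v+1}$ divides $\Delta(e,b)$.
The elements of $\mathcal{E}$ disjoint from $b$ span all elements disjoint from $b$.
By induction on $v$, we get $\Delta(\cdot,b)=0$ for $b\in\mathcal{B}$.

Now let $b=b_l^\kappa$ with $l\in S\setminus\{m\}$ and $\kappa\in\{1,2\}$.
Put $b^*=b_m^{3-\kappa}$. The elements disjoint from $b$ are spanned by
\begin{itemize}
\item[(a)] $\one$ and $b^*$, on which $\Delta(\cdot,b)$ is already known to vanish;
\item[(b)] the elements $a$ disjoint from both $b$ and $b^*$;
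\item[(c)] the elements $a=f_k-c_{lk}\one$ with $k\in T_{3-\kappa}$.
\end{itemize}
Apply \eqref{eq:cocycle} with $b'=b^*$ in case (b), and with $b'=f$ in case (c).
The latter is allowed because $\nu_l(a)=0$, so the supports of $ab$ and $af$ miss $l$.
In both cases $\theta(b')\Delta(a,b)=s\Delta(ab',b)$.
The same induction gives $\Delta(\cdot,b)=0$.
\end{proof}

Let $Y_m\subset\PP^n$ be the zero set of all forms over $\CC$ that vanish at
\[
\big(1,\vartheta_m(f_1),\ldots,\vartheta_m(f_n)\big)\in\KK^d .
\]
It is irreducible because $\KK$ is a field, and it has positive dimension because
$\vartheta_m(f)=s^{-1}$.

\begin{lemma}\label{lem:inX}
Each $Y_m$ lies in $X$, and $\lambda\big(\bigcup_{m\in S}Y_m\big)\ge r-g$.
\end{lemma}
\begin{proof}
Write $\vartheta=(\vartheta_m)_{m\in S}$, and extend all linear maps to scalars in $\KK$.
Let $A^\circ\subset A$ consist of the elements disjoint from $f$.
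From $A=A^\circ\oplus F_S$ and $fA^\circ\subset A$ we get
\begin{equation}\label{eq:split}
A\otimes\KK=(1-sf)(A^\circ\otimes\KK)\ \oplus\ (F_S\otimes\KK).
\end{equation}
The map $\vartheta$ kills the first summand. Its leading terms show that it maps the
second isomorphically onto $\KK^S$.

For $(u,\rho)\in\cA\times\CC^{T_1}$ and $m\in S$, define
\[
\Phi_m(u,\rho)=\tau\Big(\frac{u\,b_m^1}{1-sf}\Big)
-\sum_{l\in T_1}\frac{\rho_l\,\pi_l(b_m^1)}{1-s\nu_l(f)} .
\]
For $a\in A$, let $[a]=(a,(\pi_l(a))_{l\in T_1})$.
Then $\Phi_m[a]\equiv\pi_m(a)$ modulo $s$. For $a\in A^\circ$, equation \eqref{eq:nu2}
gives $\Phi_m[(1-sf)a]=\pi_m(a)=0$. By \eqref{eq:split}, there is a matrix $\Psi$ over
$\KK$ such that $\Theta=\Psi\cdot(\Phi_m)_{m\in S}$ satisfies
$\Theta[a]=\vartheta(a)$ for all $a\in A$.

Fix $i\in[n]$ and let $V=A^+\cap\ker\pi_i$. For $a\in V$, let $[f_i,a]=(f_ia,\rho)$,
where $\rho_l=c_{li}\pi_l(a)$ for $l\ne i$, and $\rho_i=\nu_i(a)$ if $i\in T_1$.
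We claim that, with the entrywise product on $\KK^S$,
\begin{equation}\label{eq:mult}
\Theta[f_i,a]=\vartheta(f_i)\vartheta(a)\qquad(a\in V).
\end{equation}
Let $V^\circ$ consist of the $a\in V$ that are disjoint from $f$ and, if $i\in I$,
satisfy $\nu_i(a)=0$. Then $fV^\circ\subset V$.
Choose $\kappa\in\{1,2\}$ with $i\notin T_\kappa$.
The space $V$ is spanned by $\one$, the $b_l^\kappa$ with $l\in S\setminus\{i\}$,
and $V^\circ$. Over $\KK$ this remains true with $(1-sf)V^\circ$ in place of $V^\circ$.
We have $[f_i,\one]=[f_i]$, and $[f_i,b_l^\kappa]=[f_ib_l^\kappa]$ by \eqref{eq:nu} and
\eqref{eq:nu2}. So \eqref{eq:mult} holds for these elements, by Lemma~\ref{lem:arc}.

It remains to treat $(1-sf)a$ with $a\in V^\circ$.
Here the right side of \eqref{eq:mult} is zero.
If $i\in T_1$, we first note that $\nu_i(af)=\nu_i(a)\nu_i(f)$ for all $a\in V$ disjoint
from $f$. Indeed, by linearity we may assume $|\supp a\cap I|\le1$.
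Then $a$ is disjoint from some $b\in\{b_i^0,b_i^2\}$, and
\[
\nu_i(af)=\beta_i(af,b)=\beta_i(ab,f)=\pi_i(ab)\nu_i(f)=\nu_i(a)\nu_i(f).
\]
So the coordinate $\rho_i$, if present, is zero for $(1-sf)a$ with $a\in V^\circ$. Hence
\[
\Phi_m[f_i,(1-sf)a]=\tau(f_iab_m^1)-\sum_{l\in T_1\setminus\{i\}}c_{li}\pi_l(a)\pi_l(b_m^1)
=\beta_i(a,b_m^1)=0 .
\]
This proves \eqref{eq:mult}.

To a squarefree quadric $\phi$, assign the pair
$\big(\phi(z)/z_0^2,\ (\tr(\phi(z)z_l))_{l\in T_1}\big)$.
By \eqref{eq:rel}, it is $[f_i]$ for $\phi=x_0x_i$, and $[f_i,f_k]$ for $\phi=x_ix_k$.
So $\Theta$ sends it to $\phi(1,\vartheta(f_1),\ldots,\vartheta(f_n))$.
If $\phi$ vanishes on the columns of $Z$, the pair is zero. Thus $Y_m\subset X$.

Finally, for $m\in S$ the functional $a\mapsto\tau(af_m/(1-sf))$ kills the first summand
of \eqref{eq:split}. So it vanishes at each $a\in F$ with $\vartheta(a)=0$.
The series $1/(1-sc)$, $c\in\CC$, are independent. Hence such an $a$ is
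$\tau$-orthogonal to the product of each $f_m$ with the indicator function of each level
set of $f$. By superregularity, a level set contains at most $|S|$ columns of $P$,
and the $f_m$ span all functions on these columns.
So the products span at least $r$ dimensions, and $\dim(F\cap\ker\vartheta)\le N-r\le r$.
Therefore $\dim_\CC\vartheta(F)\ge n-r=r-g$.
\end{proof}

\subsection{The degree of the curve and the points it misses}

\begin{theorem}\label{thm:main}
Let $P\in\CC^{d\times r}$ be superregular, with $r\le\frac{3d}5-1$.
If the decomposition \eqref{eq:dec} is not unique,
then there is an irreducible nondegenerate curve $C\subset\PP^{d-1}$ with
\[
\deg C+\tfrac12\,|\Gamma\setminus C|\le2r .
\]
\end{theorem}
\begin{proof}
Restoring a column lost in cancellation adds at most $\frac12$ to the left side and $2$
to the right side. So we may assume that $P$ is the first block of a short relation,
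and use the notation above.

\emph{Step 1: some $Y_m$ is nondegenerate.}
Let $Y$ be a union of $c\le g+1$ of the $Y_m$, and suppose $\lambda=\lambda(Y)<d$.
Choose $\lambda+1$ labels $R$ with $L_R|_Y=L|_Y$, and a nonzero $u\in L_R$ vanishing on $Y$.
In the coordinates $R$, the $p_i$ and the coordinate points labelled by $R$ are
$r+\lambda+1$ points in linearly general position.
At most $\lambda$ of them are zeros of $u$, so $\dim uL_R|_X\ge\min\{\lambda,r\}+1$.
The space $uL_R$ vanishes on $Y\subset X$. Lemma~\ref{lem:cast}(i) and \eqref{eq:few} give
\[
(2\lambda-c)+\min\{\lambda,r\}+1\ \le\ \dim L_R^2|_X\ \le\ 2\lambda+g+1 .
\]
Since $r>g+c$, we conclude that
\begin{equation}\label{eq:gap}
\lambda(Y)\le g+c\qquad\text{or}\qquad\lambda(Y)=d .
\end{equation}
The union of all the $Y_m$ has $\lambda\ge r-g\ge2g+2$, so it is nondegenerate.
Take a minimal nondegenerate union. If it had more than one member, we could split off one
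and apply \eqref{eq:gap} to both parts. This would give $d\le2g+(g+1)$,
contrary to \eqref{eq:range}. So some $C=Y_m$ is nondegenerate.

\emph{Step 2: $C$ is a curve.}
We have $h(C)\le d+2r<3d-3$. By Lemma~\ref{lem:cast}(i), $C$ is a curve.
By Lemma~\ref{lem:cast}(ii) with $U_1=U_2=L$, its degree $\delta$ is at most $2r=d-1+g$.

\emph{Step 3: the points off $C$.}
Take any $t\le2g+1$ points of $\Gamma\setminus C$. They are independent.
Let $U\subset L$ consist of the forms vanishing on them,
and let $y_1,\ldots,y_t\in L$ be dual to them.
The space $W=UL+\langle y_iy_k:i\ne k\rangle$ vanishes at these points, so
\begin{equation}\label{eq:W}
t+\dim W|_C\le h(X)\le d+2r .
\end{equation}
Choose a minimal $R\subset[t]$ such that $U_1=U+\langle y_i:i\in R\rangle$ has no base
point on $C$, and let $U_2=U+\langle y_i:i\notin R\rangle$.
By \eqref{eq:range}, $\delta\le2\dim U-3$. So $U_1$ maps $C$ birationally,
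since otherwise $\delta\ge2(\dim U_1-1)$. Lemma~\ref{lem:cast}(ii) now gives
\[
\dim W|_C\ge\dim(U_1U_2)|_C\ge d-|R|+\delta,\qquad \dim(LU)|_C\ge d-t+\delta .
\]
By minimality, for each $i\in R$ there is a point $\xi_i\in C$ at which $U$ and the
$y_k$, $k\in R\setminus\{i\}$, vanish, but $y_i$ does not.
It is not the $i$th chosen point, so a general $y\in\langle y_k:k\notin R\rangle$ is
nonzero at every $\xi_i$. Evaluation at the $\xi_i$ shows that the quadrics $y_iy$,
$i\in R$, are independent modulo $(LU)|_C$. Thus also $\dim W|_C\ge d-t+\delta+|R|$.

Averaging the two bounds gives $\dim W|_C\ge d+\delta-t/2$.
By \eqref{eq:W}, $\delta+t/2\le2r$. Since $\delta\ge d-1$, this rules out $t=2g+1$.
So we may take $t=|\Gamma\setminus C|$.
\end{proof}

At the first rank beyond the threshold in odd dimension,
the theorem gives a complete criterion.

\begin{corollary}\label{cor:cauchy}
Let $d=2r+1\ge5$ and let $P$ be superregular.
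The decomposition \eqref{eq:dec} fails to be unique if and only if $P$ is a Cauchy matrix.
In that case there are infinitely many decompositions.
\end{corollary}
\begin{proof}
Here \eqref{eq:main} says that $C$ is a rational normal curve containing $\Gamma$.
Such a curve has a parametrization $x_j=c_j/(t-\alpha_j)$ in which all points of $\Gamma$
have finite parameters. The rest is Theorem~\ref{thm:threshold}.
\end{proof}

\begin{remark}
When $r>8g+1$, the curve $C$ in Theorem~\ref{thm:examples} is the only one satisfying
\eqref{eq:main}, so that inequality cannot be improved.
To see this, let $C'$ also satisfy it. Then $\deg C'\le d-1+g$ and
$|\Gamma\setminus C'|\le2g$. A quadric through $C$ that involves only $\gamma+3$ variables
is singular at $d-\gamma-3$ coordinate points. Counted with multiplicity, it has at least
$2d-3+r-6g>2\deg C'$ zeros on $C'$, so it contains $C'$.
The projection of $C$ to $\gamma+3$ coordinates is embedded by a complete system of degree
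$2\gamma+2$, so it is cut out by quadrics \cite{SD}.
Thus $C$ and $C'$ have the same projections to any $\gamma+3$ coordinates.
Since $\gamma+2$ coordinates already embed $C$, we get $C'=C$.
\end{remark}

\section{Identifying Diagonal Gaussian Mixtures}\label{sc:gmm}

We say that a diagonal Gaussian mixture with $r$ components is \emph{identified} if no
other diagonal Gaussian mixture with at most $r$ components has the same $M_1$ and $M_3$.

\begin{theorem}\label{thm:gmm}
Suppose $r\ge2$ and $[\mu_1\,\cdots\,\mu_r]$ is superregular.
If $d\ge2r+1$, the mixture is identified.
If $r\le\frac{3d}5-1$, it is identified unless an irreducible nondegenerate curve
satisfies \eqref{eq:main} for the means and the coordinate points.
\end{theorem}
\begin{proof}
Take a second mixture with the same $M_1,M_3$, and put $q_i=\sqrt[3]{\omega_i'}\,\mu_i'$.
Suppose the two decompositions of $\cF_\Omega$ agree.
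The vectors are real, so $q_i=p_i$ after reordering.
The $p_i$ are independent, so $M_1=\sum_i\omega_i^{2/3}p_i$ determines the weights and
then the means. The variances follow from \eqref{eq:M3}.

By Theorems~\ref{thm:threshold} and~\ref{thm:main}, it remains to exclude different
decompositions when $d=2r+1$. In that case, by Lemma~\ref{lem:rank}, the short relation
obtained by cancellation has rank at least $d-1=2r$.
So $p_1,\ldots,p_r,q_1,\ldots,q_r$ are independent.
This contradicts $\sum_i\omega_i^{2/3}p_i=\sum_i(\omega_i')^{2/3}q_i$.
\end{proof}

The bound $d\ge2r+1$ is exact, even for equal weights.

\begin{example}
Let $r\ge2$ and $d=2r$. For $0\le j<d$ and $k\in[r]$, put
\[
\alpha_j=\frac{j\pi}{d},\qquad v_j(t)=\cot(t-\alpha_j),\qquad
t_k^\pm=\pm1+\frac{k\pi}{r}.
\]
For each sign, take the mixture with weights $1/r$, means $\pm v(t_k^\pm)$ and variances
$c-v_j(t_k^\pm)^2$, where $c$ is one large constant.

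The $\pi$-periodic function $\psi(t)=\sin(dt)/(\cos(dt)-\cos d)$ vanishes at the
$\alpha_j$. Its poles are the $2r$ points $t_k^\pm$, each simple with residue $-1/d$.
For $(i,j,l)\in\Omega$, the function $\psi v_iv_jv_l$ has the same limit as
$\operatorname{Im}t\to\pm\infty$. So its residues in a period strip add up to zero.
Also, the set of poles of $\psi$ is symmetric about each $\alpha_j$.
Summing over this set, we get
\[
\sum_t v_i(t)v_j(t)v_l(t)=0,\qquad \sum_tv_j(t)=\sum_tv_j(t)^3=0 .
\]
A component with mean $\mu$ has $\mathbb{E}[y_j^2y_l]=c\mu_l$ for $l\ne j$, and
$\mathbb{E}[y_j^3]=3c\mu_j-2\mu_j^3$. Hence the two mixtures have the same $M_1$ and $M_3$.

The trigonometric form of Cauchy's determinant reads
\[
\det\big[\cot(t_k-\alpha_j)\big]_{m\times m}
=\pm\cos\Big(\sum_kt_k-\sum_j\alpha_j\Big)\,
\frac{\prod_{k<l}\sin(t_k-t_l)\prod_{i<j}\sin(\alpha_i-\alpha_j)}
{\prod_{k,j}\sin(t_k-\alpha_j)} .
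\]
For our minors the argument of the cosine lies in $\pm m+\pi\mathbb{Q}$.
So both mean matrices are superregular.
The two mixtures have no mean in common, even in the first two coordinates,
since that would require $2\alpha_0\equiv2\alpha_1$ modulo $\pi$.
Keeping only the first few coordinates gives unidentified mixtures with superregular means
in every dimension $2\le d\le2r$.
\end{example}

\section{Conclusions and Future Work}\label{sc:con}

For superregular factors, $\frac d2-1$ is the exact threshold for uniqueness of incomplete
decompositions. Up to rank $\frac{3d}5-1$, every failure comes with a curve satisfying
the sharp inequality \eqref{eq:main}.

We have not proved \eqref{eq:main} for $\frac{3d}5-1<r<\frac{2d-4}3$.
For $r\ge\frac{2d-4}3$ and $r\ge2$ it holds trivially, because a rational normal curve
passes through any $d+2$ points in linearly general position.
Does it hold in the remaining range?
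The existence of the curve is also only a necessary condition in general,
since it does not see the scaling of the $p_i$. It would be useful to have an efficient
test of uniqueness that extends Corollary~\ref{cor:cauchy} to higher ranks.

\end{document}
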